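\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\esp}{\mathbf{E}}
\newcommand{\var}{\mathbf{V}\mathrm{ar}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\renewcommand{\refname}{Bibliography}

\title{Sharp rates for quantized Sliced Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We study sliced inverse regression in a single index model when the $d$-dimensional covariate is projected on a grid of $N$ points. Aza\"{\i}s, G\'egout-Petit and Saracco bounded the error on the index direction by $\mathcal O(N^{-1/d})$ for optimal quantization grids. Under regularity conditions, we show that their estimator has rate $N^{-2/d}$ and we compute its leading term. Under their assumptions alone, a random grid gives the rate $N^{-1/2-1/d}$, whose exponent does not vanish as $d$ grows. For a Gaussian covariate and a signal strength above $1/d$, the best rate over all grids, for the worst link function and in mean square over the direction, is exactly $N^{-1/2-5/(2d-2)}$. These rates carry over to forecasting.

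\section{Introduction}

When a real response $Y$ is regressed on a covariate $X\in\R^d$, nonparametric methods deteriorate quickly with $d$. One way around this difficulty is the single index model
\begin{equation}\label{model}
Y=f(\beta'X,\epsilon),
\end{equation}
in which $f$ and $\beta$ are unknown and $\epsilon$ is independent of $X$. Throughout, $d\ge2$, $X$ is centred and $\Sigma=\var(X)$ is invertible. Only the direction of $\beta$ matters, so we set $\beta'\Sigma\beta=1$.

Sliced inverse regression (SIR), due to Duan and Li (1991) and Li (1991), cuts the range of $Y$ into slices $S_1,\dots,S_H$ of positive probability. Let $\hat Y$ be the label of the slice containing $Y$. For an elliptical $X$ and a nondegenerate model, $\beta$ is a principal eigenvector of $\Sigma^{-1}\var(\esp[X|\hat Y])$. Aza\"{\i}s et al.\ (2011) replace $X$ by its projection $\hat X^N$ on a grid of $N$ points. Their estimator is a principal eigenvector $\beta_N$ of
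\[
\Sigma^{-1}\hat\Gamma_N,\qquad \hat\Gamma_N=\var\big(\esp[\hat X^N|\hat Y]\big).
\]
For optimal quantization grids they prove $|\beta_N-\beta|=\mathcal O(N^{-1/d})$ (their Theorem 4). They deduce a forecast error $\mathcal O(N^{-1/d}+1/m)$ when the estimated index and the response are quantized with $m$ points (their Theorem 5). These bounds suffer from the very curse of dimensionality that the model is meant to avoid. Quantization has since been used in other regression problems, for instance by Charlier et al.\ (2015), but we know of no better rate and no lower bound for this one.

In this paper we improve both theorems and determine how far the improvement can go. Section~2 recalls some facts on quantization. Section~3 gives the following rates for the direction of $\beta$.
\begin{center}
\begin{tabular}{l|l|c}
Grid & Rate & Exponent for $d=10$\\ \hline
optimal, Aza\"{\i}s et al.\ (2011) & $N^{-1/d}$ & $0.10$\\
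optimal, Theorem~\ref{opt} & $N^{-2/d}$, with its constant & $0.20$\\
random, Theorem~\ref{rand} & $N^{-1/2-1/d}$ & $0.60$\\
best possible, Theorem~\ref{best} & $N^{-1/2-5/(2d-2)}$ & $0.78$
\end{tabular}
\end{center}
Theorem~\ref{opt} keeps the original estimator and adds regularity assumptions. Theorem~\ref{rand} adds no assumption and changes the grid. Theorem~\ref{best} concerns Gaussian covariates and includes a lower bound for every grid. Section~4 deals with forecasting and Section~5 lists what remains open. The proofs are in the Appendix.

\section{Background on quantization}

For a finite grid $\gamma$, let $\Proj_\gamma(x)$ be a point of $\gamma$ nearest to $x$ in the Euclidean norm $|\cdot|$. A grid is $\mathbf L^p$-optimal for a random vector $U$ if it minimizes $\|U-\Proj_\gamma(U)\|_p$ among grids of at most $N$ points. We use three known results.

\begin{theorem}\label{known}
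Let $p\ge1$ and $\delta>0$. Let $U\in\mathbf L^{p+\delta}$ take values in $\R^k$, and let $\hat U^N$ be its projection on an $\mathbf L^p$-optimal grid.
\begin{itemize}
\item[(i)] (Pierce's lemma, in the form of Luschgy and Pag\`es, 2008.) $\|U-\hat U^N\|_p\le C_{k,p,\delta}\|U\|_{p+\delta}N^{-1/k}$.
\item[(ii)] (Zador's theorem; Graf and Luschgy, 2000, Theorem 6.2.) If $p=2$ and $U$ has a density $\varphi$, then
$N^{2/k}\|U-\hat U^N\|_2^2\to J_k\big(\int\varphi^{k/(k+2)}\big)^{(k+2)/k}\in(0,\infty)$, where $J_k$ depends only on $k$.
\item[(iii)] (Pag\`es and Sagna, 2018, Theorem 4.3.) If $U$ has a density and moments of all orders, then $\|U-\hat U^N\|_s=\mathcal O(N^{-1/k})$ for every $s<p+k$.
\end{itemize}
\end{theorem}

Second order bounds are classical for quantization-based cubature; see Pag\`es (1998) and Lemaire et al.\ (2020). They rely on the stationarity $\esp[U|\hat U^N]=\hat U^N$ of $\mathbf L^2$-optimal grids. We use instead the elementary fact that every nearest neighbour projection is a gradient. Outside finitely many hyperplanes,
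\begin{equation}\label{grad}
\Proj_\gamma(x)=x-\tfrac12\nabla\dist(x,\gamma)^2=\nabla\max_{y\in\gamma}\big(y'x-\tfrac12|y|^2\big).
\end{equation}

\section{Estimation of the direction of $\beta$}

Put $T=\beta'X$ and
\[
g_h(t)=\prob(f(t,\epsilon)\in S_h),\quad p_h=\prob(\hat Y=h),\quad t_h=\esp[T|\hat Y=h].
\]
The signal strength is $\lambda=\sum_hp_ht_h^2\in[0,1]$. We write $\sin(\beta_N,\beta)\in[0,1]$ for the sine of the angle between the two directions. Our basic assumptions are:
\[
\begin{array}{ll}
(\mathcal A_1)&\text{$X$ is elliptically symmetric, charges no hyperplane, and $X\in\mathbf L^{2+\delta}$ for some $\delta>0$,}\\
(\mathcal A_2)&\lambda>0.
\end{array}
\]
For every $p$, they follow from the assumptions under which Aza\"{\i}s et al.\ (2011) obtain their rate.

\subsection{Optimal grids}

In this subsection only, we add a condition satisfied for instance by Gaussian laws:
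\[
\begin{array}{ll}
(\mathcal A_3)&\text{$X$ has a positive $C^1$ density $\varphi$, and $X$, $\nabla\log\varphi(X)$ have moments of all orders.}
\end{array}
\]
Let $\nu$ be the probability density proportional to $\varphi^{d/(d+2)}$, and let $J$ be the limit in Theorem~\ref{known}(ii) for $X$. A dot denotes a derivative.

\begin{theorem}\label{opt}
Assume $(\mathcal A_{1\to3})$. Let $\hat X^N$ be the projection of $X$ on an $\mathbf L^p$-optimal grid, $p\ge1$. For large $N$ there is a unique principal eigenvector with $\beta'\Sigma\beta_N=1$.
\begin{itemize}
\item[(i)] If the $g_h$ are Lipschitz, then $|\beta_N-\beta|=\mathcal O(N^{-2/d})$. If moreover $p=2$, then
\[
N^{2/d}(\beta_N-\beta)\to\frac{J\kappa}{d\lambda}\big(|\beta|^2\beta-\Sigma^{-1}\beta\big),\qquad
\kappa=\sum_ht_h\int\dot g_h(\beta'x)\nu(x)\,dx.
\]
\item[(ii)] If $\beta$ is an eigenvector of $\Sigma$, for example if $X$ is standardized, then for any link function $|\beta_N-\beta|$ is $\mathcal O(N^{-2/d})$. It is $o(N^{-2/d})$ if $p=2$.
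\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{popt}. With two slices and a monotone Lipschitz $g_1$, we have $\kappa=(t_1-t_2)\int\dot g_1(\beta'x)\nu(x)dx\neq0$. For $p=2$ the error then has exact order $N^{-2/d}$, unless $\beta$ is an eigenvector of $\Sigma$. To do better in general, one has to change the grid.

\subsection{Random grids}

We now quantize $Z=\Sigma^{-1/2}X$. Let $\Lambda_0$ be the law with density proportional to $(1+|z|)^{-d-\eta}$, where $\eta=d\delta/(4+\delta)$. Draw $\xi_1,\dots,\xi_{N-1}$ from $\Lambda=\frac12(\prob_Z+\Lambda_0)$, independently of each other and of $(X,\epsilon)$, and put
\[
\gamma=\{0,\xi_1,\dots,\xi_{N-1}\},\qquad\hat X^N=\Sigma^{1/2}\Proj_\gamma(Z).
\]
Like an optimal grid, $\gamma$ is built from the law of $X$ alone. The matrix $\hat\Gamma_N$ is computed from this single grid, held fixed. We write $\esp_\gamma$ for the expectation over the draw.

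\begin{theorem}\label{rand}
Under $(\mathcal A_1)$ and $(\mathcal A_2)$,
\[
\big(\esp_\gamma\sin^2(\beta_N,\beta)\big)^{1/2}=\mathcal O\big(N^{-1/2-1/d}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{prand}. No density and no regularity of $f$ are needed. The error is centred by symmetry, an idea also used in rotation-based compression (Vargaftik et al., 2021). For the variance of other functionals of random Voronoi partitions, see Yukich (2008) and Heveling and Reitzner (2009). Like the latter, we use the Efron--Stein inequality.

\subsection{Best possible grids}

Let $X\sim\mathcal N(0,I_d)$ and $\hat X^N=\Proj_\gamma(X)$, and fix $\lambda_0\in(0,1)$. For a unit vector $\beta$, let $\mathcal E(\gamma,\beta)$ be the supremum of $\sin(\beta_N,\beta)$ over all link functions, error laws and finite slicings with $\lambda\ge\lambda_0$, and over all principal eigenvectors. With $\sigma$ the uniform probability on the unit sphere $\mathbf S$, define
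\[
\mathcal R(\gamma)=\Big(\int_{\mathbf S}\mathcal E(\gamma,\beta)^2\,d\sigma(\beta)\Big)^{1/2},
\]
where the integral is an outer integral. By rotation invariance, $\mathcal R(\gamma)$ is also the root mean square of the worst error at any fixed $\beta$ when $\gamma$ is rotated uniformly at random.

\begin{theorem}\label{best}
There are grids $\gamma_N^*$ of at most $N$ points, depending only on $N$ and $d$, such that the following holds, with $c,C>0$ depending only on $d$ and $\lambda_0$.
\begin{itemize}
\item[(i)] If $\lambda_0>1/d$, then $\mathcal R(\gamma_N^*)\le C\,N^{-1/2-5/(2d-2)}$.
\item[(ii)] For every $\lambda_0\in(0,1)$ and every grid $\gamma\subset\R^d$ of at most $N$ points,
$\mathcal R(\gamma)\ge c\,N^{-1/2-5/(2d-2)}$.
\item[(iii)] Fix any $\beta$ and any model with $\lambda>1/d$ whose functions $g_h$ are $C^s$ with bounded $s$-th derivative, $s\ge1$. Then the grids $\gamma^*_N$ give $\sin(\beta_N,\beta)=\mathcal O(N^{-(s+2)/(d-1)})$.
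\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{pupper} and~\ref{plower}. The grids $\gamma_N^*$ lie on $\mathbf S$, so they quantize $X/|X|$, as in the contour projection of Wang et al.\ (2008). We obtain them by adapting the topological method of Bondarenko et al.\ (2013) for spherical designs. Here it is the squared distance to the grid, rather than its counting measure, which must have no harmonics of low degree. The lower bound is in the spirit of the Fourier method for irregularities of distribution (Beck and Chen, 1987).

\section{Forecasting}

Take $|\beta_N|=1$ and $U=\beta_N'X$. Let $\hat U^m$ and $\hat Y^m$ be the projections of $U$ and $Y$ on $\mathbf L^p$-optimal grids of $m$ points. For a Lipschitz function $\phi$, the predictor of Aza\"{\i}s et al.\ (2011) has error
\[
\mathcal F_{N,m}=\big\|\esp[\phi(Y)|\beta'X]-\esp[\phi(\hat Y^m)|\hat U^m]\big\|_p .
\]
As they do, we assume:
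\[
\begin{array}{ll}
(\mathcal A_4)&X,Y\in\mathbf L^{p+\delta}\ \text{ and }\ \|f(u,\epsilon)-f(v,\epsilon)\|_p\le[f]_{Lip}|u-v|\ \text{ for all }u,v\in\R.
\end{array}
\]

\begin{theorem}\label{fore}
Under $(\mathcal A_4)$, there is $C$, independent of $N$, $m$ and the grids, such that
\[
\mathcal F_{N,m}\le C\Big(\sin(\beta_N,\beta)+\frac1m\Big).
\]
If $X$ is Gaussian, $Y=\beta'X+\epsilon$ and $\phi(y)=y$, the reverse inequality holds with another positive constant.
\end{theorem}

The proof is in Appendix~\ref{pfore}. Thus the term $N^{-1/d}$ of the earlier forecast bound becomes $N^{-2/d}$ in the setting of Theorem~\ref{opt}. In root mean square over the grid, it becomes $N^{-1/2-1/d}$ in the setting of Theorem~\ref{rand}, and $N^{-1/2-5/(2d-2)}$ for a randomly rotated $\gamma_N^*$ in that of Theorem~\ref{best}(i).

\section{Concluding remarks}

A grid which approximates $X$ best is in general far from best for recovering $\beta$. The exponents $1/d$ and $2/d$ come from that choice of grid and are not inherent to quantization.

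Like the theorems they improve, our results concern the error due to the grid, with moments computed under the true law, and their constants depend on $d$. The grids $\gamma_N^*$ come from a fixed point theorem, whereas those of Theorem~\ref{rand} are explicit. We have not determined whether the lower bound of Theorem~\ref{best} is attained when $\lambda_0\le1/d$.

\appendix
\section{Proofs}

The letters $c,C$ denote positive constants which may change from line to line. They never depend on $N$ or on the grid. We write $B_L$ for the ball of radius $L$ centred at $0$.

\subsection{A perturbation lemma}

Let $b=\Sigma^{1/2}\beta$, a unit vector, and $\Pi=I-bb'$. Put $\hat Z=\Sigma^{-1/2}\hat X^N$ and
\[
\esp[\hat Z|\hat Y]-\esp\hat Z=\alpha b+\zeta\ \text{ with }\zeta\perp b,\qquad a=\esp\alpha^2,\qquad w=\esp[\alpha\zeta].
\]
On $\{\hat Y=h\}$, the vector $\zeta$ equals
\begin{equation}\label{zeta}
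\zeta_h=p_h^{-1}\,\Pi\,\esp\big[\hat Z\,(g_h(T)-p_h)\big].
\end{equation}
Since $T=b'Z$ and conditioning and centring are contractions,
\begin{equation}\label{alpha}
|\sqrt a-\sqrt\lambda|\le\|\alpha-t_{\hat Y}\|_2\le\|Z-\hat Z\|_2 .
\end{equation}

\begin{lemma}\label{pert}
Suppose $a>0$ and $\esp|\zeta|^2\le a/2$. Then the principal eigenspace of $\Sigma^{-1}\hat\Gamma_N$ is spanned by $\beta+\Sigma^{-1/2}v$, where
\[
v=(\rho I-\esp[\zeta\zeta'])^{-1}w\perp b,\qquad a\le\rho\le a+\esp|\zeta|^2 .
\]
In particular $|v|\le2|w|/a\le2\|\zeta\|_2/\sqrt a$.
\end{lemma}

\begin{proof}
We have $\Sigma^{-1}\hat\Gamma_N=\Sigma^{-1/2}M\Sigma^{1/2}$ with $M=abb'+bw'+wb'+\esp[\zeta\zeta']$. The top eigenvalue $\rho$ of $M$ lies between $b'Mb=a$ and the trace of $M$. On $b^\perp$ the Rayleigh quotient is at most $a/2$. So the top eigenspace meets $b^\perp$ trivially, and is spanned by some $b+v$ with $v\perp b$. Applying $\Pi$ to $M(b+v)=\rho(b+v)$ gives $w+\esp[\zeta\zeta']v=\rho v$.
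\end{proof}

\subsection{Proof of Theorem \ref{opt}}\label{popt}

Let $D_N$ be the squared distance to the grid. Put $\psi_h(x)=g_h(\beta'x)-p_h$ and $e_h=\esp[(X-\hat X^N)\psi_h(X)]$. Since $\esp[\Pi Z|T]=0$, (\ref{zeta}) gives
\begin{equation}\label{ze}
\zeta_h=-p_h^{-1}\Pi\Sigma^{-1/2}e_h .
\end{equation}
As $\|X-\hat X^N\|_2\to0$, we have $\zeta\to0$ and $\alpha\to t_{\hat Y}$. So Lemma~\ref{pert} applies for large $N$, and its eigenvector satisfies $\beta'\Sigma\beta_N=1$.

\medskip\noindent\textbf{Rate in (i).} By (\ref{grad}) and integration by parts,
\begin{equation}\label{ibp}
e_h=-\tfrac12\esp\big[D_N(X)\,(\nabla\psi_h+\psi_h\nabla\log\varphi)(X)\big].
\end{equation}
There is no boundary term, because $D_N\psi_h\varphi$ is locally Lipschitz and is integrable together with its gradient. By Theorem~\ref{known}(iii) with $s=5/2<p+d$, the sequence $N^{2/d}D_N(X)$ is bounded in $\mathbf L^{5/4}$. H\"older's inequality gives $e_h=\mathcal O(N^{-2/d})$, and Lemma~\ref{pert} gives the rate.

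\medskip\noindent\textbf{Limit in (i).} Let $p=2$. We need the limit of the local distortion,
\begin{equation}\label{loc}
N^{2/d}\esp[D_N(X)\psi(X)]\to J\int\psi\,\nu\qquad\text{whenever }\psi(X)\in\mathbf L^5 .
\end{equation}
Results of this kind go back to Bucklew (1984); we include a proof. For bounded $\psi$ and small $|s|$, apply Theorem~\ref{known}(ii) to the density proportional to $(1+s\psi)\varphi$. This gives
\[
\liminf_N N^{2/d}\int D_N(1+s\psi)\varphi\ge J\Big(\int(1+s\psi)^{\frac d{d+2}}\nu\Big)^{\frac{d+2}d}=J+sJ\int\psi\nu+\mathcal O(s^2).
\]
Subtract $N^{2/d}\int D_N\varphi\to J$, divide by $|s|$, and let $s\to0$ from each side. This proves (\ref{loc}) for bounded $\psi$. The $\mathbf L^{5/4}$ bound then shows that $\nu/\varphi\in\mathbf L^{5/4}(\prob_X)$, and it extends (\ref{loc}) to $\mathbf L^5$ by density.

In particular $\nu\nabla\log\varphi=\frac{d+2}d\nabla\nu$ is integrable. By (\ref{ibp}), (\ref{loc}) and a second integration by parts,
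\[
N^{2/d}e_h\to-\frac J2\Big(1-\frac{d+2}d\Big)\int\nu\nabla\psi_h=\frac Jd\,\beta\int\dot g_h(\beta'x)\nu(x)\,dx .
\]
With (\ref{ze}) we get $N^{2/d}w\to-(J\kappa/d)\Pi\Sigma^{-1/2}\beta$. Moreover $\rho I-\esp[\zeta\zeta']\to\lambda I$ and $\Sigma^{-1/2}\Pi\Sigma^{-1/2}=\Sigma^{-1}-\beta\beta'$. The limit follows from Lemma~\ref{pert}.

\medskip\noindent\textbf{Proof of (ii).} Here $b$ is collinear to $\beta$ and $\Pi$ commutes with $\Sigma$, so (\ref{ze}) involves only $\Pi e_h$. We integrate by parts along lines orthogonal to $\beta$, on which $\psi_h$ is constant. For any Borel $g_h$ this gives
\[
\Pi e_h=-\tfrac12\esp\big[D_N(X)\psi_h(X)\,\Pi\nabla\log\varphi(X)\big]=\mathcal O(N^{-2/d}).
\]
If $p=2$, then by (\ref{loc}) $N^{2/d}\Pi e_h$ tends to a multiple of $\int\psi_h\Pi\nabla\nu=0$. Lemma~\ref{pert} concludes the proof. \qed

\subsection{Proof of Theorem \ref{rand}}\label{prand}

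Put $n=N-1\ge2$ and $r=2+\delta/2$. The grid points are almost surely distinct, and ties have $\prob_Z$-measure zero. Let $V_i$ be the Voronoi cell of $\xi_i$. Let $D(z)$ be the minimum of $|z|$ and of the second smallest of the numbers $|z-\xi_i|$. Thus $\dist(z,\gamma\setminus\{\xi_i\})\le D(z)$ for every $i$.

\begin{lemma}\label{cells}
We have $\esp_\gamma\int D^r\,d\prob_Z\le Cn^{-r/d}$, and $\esp_\gamma\prob_Z(V_1)^q\le C_qn^{-q}$ for every $q\ge1$.
\end{lemma}

\begin{proof}
For $t\le|z|$, the ball of centre $z$ and radius $t$ has $\Lambda$-measure at least $ct^d(1+|z|)^{-d-\eta}$. If $D(z)>t$, this ball contains none of the first $\lfloor n/2\rfloor$ points, or none of the remaining ones. This has probability at most $2\exp(-cnt^d(1+|z|)^{-d-\eta})$. Integrating in $t$ gives $\esp_\gamma D(z)^r\le Cn^{-r/d}(1+|z|)^{r(1+\eta/d)}$. Since $r(1+\eta/d)=2+\delta$, the first claim follows.

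For the second we use the cone argument of Stone (1977). Given $\xi_1$, cover $\R^d$ by a number, depending only on $d$, of cones $K$ with apex $\xi_1$ and angular diameter less than $\pi/3$. If $\xi_j\in K$ with $j\ne1$, every $z\in K$ with $|z-\xi_1|\ge|\xi_j-\xi_1|$ is strictly closer to $\xi_j$ than to $\xi_1$. For $0<t<\Lambda(K)$, take the smallest closed ball centred at $\xi_1$ whose intersection with $K$ has $\Lambda$-measure at least $t$. If this intersection contains such a $\xi_j$, then $V_1\cap K$ lies in the open ball, so $\Lambda(V_1\cap K)\le t$. Hence $\Lambda(V_1\cap K)>t$ has probability at most $(1-t)^{n-1}$. Integrate in $t$, sum over the cones, and use $\prob_Z\le2\Lambda$.
\end{proof}

The orthogonal map $O=2bb'-I$ preserves the law of $Z$, leaves $b'Z$ unchanged and satisfies $\Pi O=-\Pi$. By (\ref{zeta}), replacing $\gamma$ by $O\gamma$ changes $\zeta_h$ into $-\zeta_h$. Since $O\gamma$ has the same law as $\gamma$, we get $\esp_\gamma\zeta_h=0$.

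The Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that a square integrable function $S$ of independent variables satisfies $\var(S)\le\sum_i\esp(S-S_i)^2$, whenever $S_i$ does not depend on the $i$-th variable. Deleting $\xi_i$ changes the projection only on $V_i$, and by at most $2D$. Let $q=(2r-2)/(r-2)$. Applying the inequality to each coordinate, then H\"older's inequality and Lemma~\ref{cells}, we obtain
\begin{align*}
\esp_\gamma|\zeta_h|^2&\le C\,\esp_\gamma\sum_i\Big(\int_{V_i}D\,d\prob_Z\Big)^2
\le C\,\esp_\gamma\sum_i\prob_Z(V_i)^{2-2/r}\Big(\int_{V_i}D^rd\prob_Z\Big)^{2/r}\\
&\le C\Big(\esp_\gamma\sum_i\prob_Z(V_i)^q\Big)^{1-2/r}\Big(\esp_\gamma\int D^rd\prob_Z\Big)^{2/r}\le Cn^{-1-2/d},
\end{align*}
because $(1-q)(1-2/r)=-1$.

Choose $L$ with $\esp[|Z|^2;|Z|>L]\le\lambda/8$, and cover $B_L$ by finitely many balls of diameter $\sqrt{\lambda/8}$. Outside an event of probability at most $Ce^{-cn}$, each ball contains a grid point. Since $0\in\gamma$, we then have $\|Z-\hat Z\|_2^2\le\lambda/4$, so $a\ge\lambda/4$ by (\ref{alpha}). In that case $\sin^2(\beta_N,\beta)\le C\sum_hp_h|\zeta_h|^2$. Indeed, Lemma~\ref{pert} applies if the sum is at most $\lambda/8$, and the bound is trivial otherwise. Taking $\esp_\gamma$ ends the proof. \qed

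\subsection{Proof of Theorem \ref{best}(i) and (iii)}\label{pupper}

We first construct the grids.

\begin{lemma}\label{design}
For every integer $\ell\ge1$ there is a grid $\gamma\subset\mathbf S$ of at most $C_d\ell^{d-1}$ points such that $\dist(\cdot,\gamma)\le1/\ell$ on $\mathbf S$, and $\int\dist(\cdot,\gamma)^2P\,d\sigma=0$ for every polynomial $P$ of degree at most $\ell$ with $\int P\,d\sigma=0$.
\end{lemma}

\begin{proof}
Let $\mathcal P\subset\mathbf L^2(\sigma)$ be the space of these polynomials. To each $P\in\mathcal P$ we attach a grid which is fine where $P>0$ and coarse where $P<0$.

For $0<t\le1/4$ and $y\in\mathbf S$, put
\[
C_y=\{\theta\in\mathbf S:|\theta-y|\le2t\},\qquad E_y=\{\theta\in\mathbf S:t/4<|\theta-y|<t/2\}.
\]
Then $\sigma(E_y)\ge c_0\sigma(C_y)$, with $c_0\in(0,1)$ depending only on $d$. Set $\tau=c_0/100$. Let $\mathcal N_1$ and $\mathcal N_2$ be maximal subsets of $\mathbf S$ which are $t$-separated and $\sqrt\tau t$-separated respectively. They have at most $Ct^{1-d}$ points. For $z\in\mathcal N_2$ choose $y(z)\in\mathcal N_1$ within distance $t$ of $z$.

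For $y\in\mathcal N_1$, let $P_y$ be the mean of $P$ on $C_y$. Let $z(P)$ be the point of the short arc from $y(z)$ to $z$ located at the fraction $\min(1,(1+P_{y(z)}/\tau)_+)$ of its length. Put
\[
\gamma(P)=\mathcal N_1\cup\{z(P):z\in\mathcal N_2\},\quad D_P=\dist(\cdot,\gamma(P))^2,\quad\bar D=\dist(\cdot,\mathcal N_1)^2 .
\]
Then $D_P\le\bar D\le t^2$ on $\mathbf S$, and $P\mapsto D_P$ is continuous for the uniform norm.

Now let $\|P\|_1=1$, so that $\int P_+=\int P_-=1/2$. Put $\omega=\sum_{y\in\mathcal N_1}|P-P_y|\mathbf 1_{C_y}$. The caps $C_y$ have bounded overlap, so the $\mathbf L^1$ Poincar\'e inequality gives $\int\omega\le Ct\|\nabla_{\mathbf S}P\|_1$. We have $|\nabla_{\mathbf S}P|\le\sum_{i<j}|(x_i\partial_j-x_j\partial_i)P|$. Each term of this sum has $\mathbf L^1$ norm at most $\ell$, by the $\mathbf L^1$ Bernstein inequality for trigonometric polynomials along the orbits of the rotations of the $(i,j)$ plane. Taking $t=c/\ell$ with $c=c(d)\le1/4$ small enough, we get $\int\omega\le\tau/2$.

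We distinguish three cases at a point $\theta\in\mathbf S$.
\begin{itemize}
\item If $P>\omega+\tau$, then $P_y>0$ for all $y\in\mathcal N_1$ within $2t$ of $\theta$. So the point of $\mathcal N_2$ nearest to $\theta$ belongs to $\gamma(P)$, and $D_P\le\tau t^2$.
\item If $P<-\omega-\tau$, then $P_y<-\tau$ for all these $y$. So each $z(P)$ is either in $\mathcal N_1$ or at distance more than $t$ from $\theta$, and $D_P=\bar D$.
\item Otherwise $|P|\le\omega+\tau$.
\end{itemize}
In all cases $D_PP\le\tau t^2P_+-\bar DP_-+t^2(\omega+\tau)$. The sets $E_y$, $y\in\mathcal N_1$, are disjoint, and $\bar D\ge t^2/16$ on them. Comparing $P$ with $P_y$ gives $\int_{E_y}P_-\ge c_0\int_{C_y}P_--2\int_{C_y}|P-P_y|$. Summing over $y$, we get $\int\bar DP_-\ge t^2(c_0/2-\tau)/16$. Therefore
\[
t^{-2}\int D_PP\,d\sigma\le2\tau+\frac\tau{16}-\frac{c_0}{32}<0\qquad\text{whenever }\|P\|_1=1 .
\]
Let $G(P)$ be the orthogonal projection of $D_P$ on $\mathcal P$. If $G$ had no zero, Brouwer's theorem on $\{\|P\|_1\le1\}$ would give $P=G(P)/\|G(P)\|_1$ for some $P$. Then $\int D_PP=\int G(P)P>0$, a contradiction. So $G(P)=0$ for some $P$, and $\gamma(P)$ is the required grid.
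\end{proof}

Let $\gamma_N^*$ be this grid for the largest $\ell$ with $C_d\ell^{d-1}\le N$. Since $\mathcal R\le1$, it suffices to treat large $N$. Write $X=R\Theta$ with $R=|X|$.

\medskip\noindent\textbf{Step 1: reduction to a linear term.} On $\mathbf S$ we have $\max_{y\in\gamma_N^*}y'\theta=1-\frac12\dist(\theta,\gamma^*_N)^2$. Let $c_*$ be the mean of this function, and put $u(x)=\max_{y\in\gamma_N^*}y'x-c_*|x|$. On $\mathbf S$, we have $|u|\le\ell^{-2}$, and $u$ is orthogonal to all polynomials of degree at most $\ell$. Moreover
\[
\hat X^N=c_*\Theta+\nabla u(X),\qquad|\hat X^N-\Theta|\le1/\ell,\qquad|\nabla u|\le2/\ell .
\]
Gaussian integration by parts gives $\esp\hat X^N=\esp[u(X)X]=0$. Hence $|\alpha|\le1$. Since $\esp[\Pi\Theta|T]=0$, we have $\zeta=\Pi\esp[\nabla u(X)|\hat Y]$, so $|\zeta|\le2/\ell$.

By the Gaussian Poincar\'e inequality, $\|T-(\esp R)\beta'\Theta\|_2^2=\var(R)/d\le1/d$. As $\esp R\le\sqrt d$, it follows that
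\[
\sqrt a\ge\|\esp[\beta'\Theta|\hat Y]\|_2-\frac1\ell\ge\frac{\sqrt{\lambda_0}-d^{-1/2}}{\sqrt d}-\frac1\ell .
\]
For $\ell$ large in terms of $d$ and $\lambda_0$, Lemma~\ref{pert} thus gives $\sin(\beta_N,\beta)\le C|w|$.

Let $\alpha_h$ be the value of $\alpha$ on $\{\hat Y=h\}$ and $g=\sum_h\alpha_hg_h$. Then $|g|\le1$ and $\esp[\alpha|X]=g(T)$. Integrating by parts in the directions orthogonal to $\beta$,
\begin{equation}\label{w}
w=\Pi\esp[g(T)\nabla u(X)]=\Pi\esp[g(T)u(X)X].
\end{equation}

\medskip\noindent\textbf{Step 2: proof of (iii).} Choose $\lambda_0\in(1/d,\lambda)$. By Jackson's theorem, $t\mapsto g(Rt)$ is within $CR^s\ell^{-s}$ of a polynomial of degree at most $\ell-1$ on $[-1,1]$. Each function $\theta_iu(\theta)$ is orthogonal on $\mathbf S$ to the polynomials of such degree. Conditioning on $R$ in (\ref{w}) gives $|w|\le C\ell^{-s-2}\esp R^{s+2}$, which proves (iii).

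\medskip\noindent\textbf{Step 3: proof of (i).} Let $\varphi$ be the standard Gaussian density. Fix a coordinate $i$ and put $F(x)=x_iu(x)\varphi(x)$. Let $F_\beta(t)$ be the integral of $F$ over the hyperplane $\{\beta'x=t\}$. For every model, $|\esp[g(T)u(X)X_i]|\le\int|F_\beta|$. By (\ref{w}) and $\ell\asymp N^{1/(d-1)}$, it is enough to prove
\begin{equation}\label{radon}
\int_{\mathbf S}\Big(\int|F_\beta(t)|\,dt\Big)^2d\sigma(\beta)\le C\ell^{-d-4}.
\end{equation}

Write $\widetilde F(\xi)=\int e^{-\mathrm i\xi'x}F(x)dx$. The Fourier transform of $F_\beta$ is $r\mapsto\widetilde F(r\beta)$. We have $r\partial_r\widetilde F(r\beta)=-\widetilde{F^*}(r\beta)$, where $F^*=\mathrm{div}(xF)=(d+2-|x|^2)F$. By Cauchy--Schwarz,
\[
\Big(\int|F_\beta|\Big)^2\le\frac\pi\ell\int(1+\ell^2t^2)F_\beta(t)^2dt .
\]
By Plancherel's identity and polar coordinates, the left side of (\ref{radon}) is therefore at most
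\begin{equation}\label{Ij}
\frac C\ell\Big(I_{d-1}(\widetilde F)+\ell^2I_{d+1}(\widetilde{F^*})\Big),\qquad I_j(\Psi)=\int_{\R^d}|\xi|^{-j}|\Psi(\xi)|^2d\xi .
\end{equation}

We bound these integrals by a Hardy-type inequality for functions without low harmonics (compare Yafaev, 1999). Say that a function has order $k$ if, on every sphere centred at $0$, it is orthogonal to the polynomials of degree less than $k$. Both $F$ and $F^*$ have order $\ell$. Multiplication by a coordinate lowers the order by at most one. The Fourier transform preserves the order, by the Funk--Hecke formula. So the $n$-th derivatives of $\widetilde F$ have order $\ell-n$.

On harmonics of degree $k$, the operator $-\Delta_{\mathbf S}$ has eigenvalue $k(k+d-2)\ge k^2$. Using this on each sphere, any smooth $\Psi$ of order $k\ge1$ satisfies $I_j(\Psi)\le k^{-2}\sum_{q=1}^dI_{j-2}(\partial_q\Psi)$. For $0\le2n\le d+2\le\ell$, iteration and Plancherel's identity give
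\[
I_{2n}(\widetilde F)\le C\ell^{-2n}\int|x|^{2n}F^2\le C\ell^{-2n-4}.
\]
For odd $j$ we use $I_j^2\le I_{j-1}I_{j+1}$. Hence $I_j(\widetilde F)\le C\ell^{-j-4}$ for $0\le j\le d+1$, and the same holds for $F^*$. Substituting in (\ref{Ij}) proves (\ref{radon}). \qed

\subsection{Proof of Theorem \ref{best}(ii)}\label{plower}

Here the constants depend only on $d$ and $\lambda_0$. If $\gamma$ is a single point, then $\hat\Gamma_N=0$ and $\mathcal E=1$. Otherwise let $Q$ be the positive multiple of $\Proj_\gamma-\esp\hat X^N$ such that $\esp|Q(X)|=1$. Replacing $\hat X^N$ by $Q(X)$ does not change the eigenvectors. The map $Q$ takes at most $N$ values. By (\ref{grad}), it is a subgradient of a convex function $\Phi$, so it is monotone: $(Q(x)-Q(y))'(x-y)\ge0$. Put
\[
V=Q\varphi,\qquad m_\beta(g)=\esp[Q(X)g(\beta'X)].
\]
Let $\varepsilon:\mathbf S\to[0,1]$ be any measurable majorant of $\mathcal E(\gamma,\cdot)$, and let $\bar\varepsilon^2=\int\varepsilon^2d\sigma$. We must bound $\bar\varepsilon$ from below.

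Call a model admissible if $\lambda\ge\lambda_0$. For such a model, let $\Gamma=\var(\esp[Q(X)|\hat Y])$ have top eigenvalue $\rho$. Decomposing $\beta$ along a principal eigenvector and its orthogonal complement gives
\begin{equation}\label{eig}
|\Pi\Gamma\beta|\le|(\Gamma-\rho I)\beta|\le\rho\,\varepsilon(\beta),\qquad\beta'\Gamma\beta\ge\rho\,(1-\varepsilon(\beta)^2).
\end{equation}
If $\beta'\Gamma\beta=0$, some principal eigenvector is orthogonal to $\beta$, so $\varepsilon(\beta)=1$.

Any finite label whose law given $X$ depends only on $T$ is a response of the form (\ref{model}). Fix a partition of $\R$ into intervals $A_1,\dots,A_H$ such that the label $\hat Y_0$ of the interval containing $T$ has signal strength greater than $\lambda_0$. For any label, $1-\lambda$ is the least mean square error in predicting $T$ from it. Hence there is $\eta\in(0,1)$ such that every label with $\prob(\hat Y\ne\hat Y_0)\le\eta$ is admissible: one keeps the predictor of $\hat Y_0$, and predicts $0$ on any new labels.

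\medskip\noindent\textbf{Step 1: a Fourier bound.} We show that
\begin{equation}\label{four}
|(I-\beta\beta')\widetilde V(r\beta)|\le C\varepsilon(\beta)\qquad(r\in\R,\ \beta\in\mathbf S).
\end{equation}
Let $\mathcal G=\{g:|g|\le1,\ \esp g(T)=0\}$. Put $M_1=\sup_{\mathcal G}|\beta'm_\beta(g)|$ and $M_2=\sup_{\mathcal G}|\Pi m_\beta(g)|$; both are at most $1$. It suffices to prove $M_2\le C\varepsilon(\beta)$, because $m_\beta$ vanishes on constants, and $\cos(r\,\cdot)$ and $\sin(r\,\cdot)$ belong to $2\mathcal G$ once centred. We may assume $\varepsilon(\beta)\le1/2$.

For $g\in\mathcal G$, let $\hat Y=\hat Y_0$ with probability $1-\eta$. Otherwise let $\hat Y$ be one of two new labels, with probabilities $(1\pm g(T))/2$. This model is admissible, and its matrix is
\[
\Gamma(g)=(1-\eta)\sum_h\frac{m_\beta(\mathbf 1_{A_h})m_\beta(\mathbf 1_{A_h})'}{\prob(T\in A_h)}+\eta\,m_\beta(g)m_\beta(g)' .
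\]
We have $\beta'\Gamma(g)\beta\le CM_1^2$, so $M_1>0$, and (\ref{eig}) gives $|\Pi\Gamma(g)\beta|\le C\varepsilon(\beta)M_1^2$. Comparing with $g=0$, we get
\[
|\beta'm_\beta(g)|\,|\Pi m_\beta(g)|\le C\varepsilon(\beta)M_1^2\qquad(g\in\mathcal G).
\]
Take $g^1,g^2\in\mathcal G$ achieving at least half of the suprema $M_1$ and $M_2$ respectively. By the triangle inequality, one of $g^1$, $g^2$ and $(g^1+g^2)/2$ achieves at least one eighth of both. Thus $M_1M_2\le C\varepsilon(\beta)M_1^2$, and (\ref{four}) follows.

\medskip\noindent\textbf{Step 2: the radial part of $Q$ is not small.} Let $Q_0=Q-Q(0)$. By monotonicity, $x'Q_0(x)\ge0$. Fix $r>0$ and an orthonormal pair $(\theta_1,\theta_2)$, and put
\[
n(s)=\theta_1\cos s+\theta_2\sin s,\qquad k(s)=\dot n(s)'Q_0(rn(s)).
\]
For almost every pair, the circle splits into finitely many arcs on which $Q_0$ is constant. On these arcs $\dot k=-n'Q_0(rn)\le0$. The jumps of $k$ are nonnegative, by monotonicity. Also $k$ has mean zero, since $rk$ is the derivative of the periodic function $\Phi(rn)-rQ(0)'n$. So $|k|$ is bounded by the total decrease of $k$ over one turn:
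\[
|k|\le\int_0^{2\pi}n(s)'Q_0(rn(s))\,ds\quad\text{almost everywhere.}
\]
Average over $s$, over a uniform pair and over $r=|X|$. Given $n(s)$, the vector $\dot n(s)$ is uniform among the unit vectors orthogonal to it. With $\Theta=X/|X|$, we obtain $\esp|(I-\Theta\Theta')Q_0(X)|\le C\esp[\Theta'Q_0(X)]$. Since $Q=Q_0-\esp Q_0(X)$,
\[
1\le2\esp|Q_0(X)|\le C\esp[\Theta'Q_0(X)]=C\esp[\Theta'Q(X)].
\]
Finally, $\int\beta\,\sign(\beta'x)d\sigma(\beta)$ is a fixed positive multiple of $x/|x|$. So for a constant $c_1>0$,
\begin{equation}\label{sgn}
\int\beta'm_\beta(\sign)\,d\sigma(\beta)\ge c_1 .
\end{equation}

\medskip\noindent\textbf{Step 3: the mass of $V$ does not escape to infinity.} Fix $t_0$ with $\prob(|T|>t_0)\le\eta$, and put
\begin{gather*}
j_h=\esp[\beta'Q(X);\,T\in A_h,\,|T|\le t_0],\qquad J_\pm=\pm\esp[\beta'Q(X);\,\pm T>t_0],\\
I(\beta)=\esp[|Q(X)|;\,|T|\le t_0].
\end{gather*}
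Then $\sum_h|j_h|\le I(\beta)$ and $J_-=J_++\sum_hj_h$.

Suppose $J_+>I(\beta)$. With $\tau=(J_+-\sum_h(j_h)_-)/H>0$, the formulas
\[
s_h^+=\frac{(j_h)_-+\tau}{J_+},\qquad s_h^-=\frac{(j_h)_++\tau}{J_-}
\]
define two probability vectors. Let $\hat Y=\hat Y_0$ if $|T|\le t_0$, and draw $\hat Y$ from $s^\pm$ if $\pm T>t_0$. This model is admissible, and $\esp[\beta'Q(X);\hat Y=h]=j_h+s_h^+J_+-s_h^-J_-=0$ for every $h$. Hence $\beta'\Gamma\beta=0$ and $\varepsilon(\beta)=1$.

If instead $J_+\le I(\beta)$, then $\beta'm_\beta(\sign)\le I(\beta)+J_++J_-\le4I(\beta)$. In both cases $\beta'm_\beta(\sign)\le4I(\beta)+\varepsilon(\beta)^2$. By (\ref{sgn}),
\[
c_1\le4\int|V(x)|\,\sigma\{\beta:|\beta'x|\le t_0\}\,dx+\bar\varepsilon^2 .
\]
Choose $L$ such that $\sigma\{\beta:|\beta'x|\le t_0\}\le c_1/16$ for $|x|\ge L$. We may assume $\bar\varepsilon^2\le c_1/4$, since otherwise the theorem holds. As $\int|V|=1$, we get
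\begin{equation}\label{mass}
\int_{B_L}|V|\ge c_1/8 .
\end{equation}

\medskip\noindent\textbf{Step 4: regularity.} If $y-x$ makes an angle at most $\pi/3$ with $Q(x)$, monotonicity gives $|Q(y)|\ge|Q(x)|/2$. Since $\esp|Q(X)|=1$, it follows that $|Q|\le C$ on $B_{L+2}$.

The Hessian of a smooth convex function is bounded in norm by its Laplacian. By the divergence theorem, the mollifications of $\Phi$ therefore have Hessians of $\mathbf L^1(B_{L+1})$ norm at most $C$. Passing to the limit gives $\int_{B_L}|Q(x-z)-Q(x)|dx\le C|z|$ for $|z|\le1$. Define $W=(x_iV_j-x_jV_i)_{i<j}$. It follows that
\begin{equation}\label{trans}
\int_{B_L}|W(x-z)-W(x)|\,dx\le C|z|\qquad(|z|\le1).
\end{equation}

\medskip\noindent\textbf{Step 5: two estimates of $W$.} We have $|W(x)|=|V(x)|\,\dist(x,\R Q(x))$, and there are at most $N$ lines $\R Q(x)$. The points of $B_L$ within distance $s$ of one of these lines fill a volume at most $CNs^{d-1}$. Take $s=c_2N^{-1/(d-1)}$ with $c_2$ small. By (\ref{mass}) and $|V|\le C$ on $B_L$,
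\begin{equation}\label{low}
\int_{B_L}|W|\ge c_1s/16 .
\end{equation}

On the other hand, $Q$ is a gradient and $\nabla\varphi=-x\varphi$. So $\partial_iV_j-\partial_jV_i=-W_{ij}$ in the sense of distributions, and (\ref{four}) gives $|\widetilde W(\xi)|\le C|\xi|\,\varepsilon(\xi/|\xi|)$. Let $K$ be a fixed smooth radial probability density supported in $B_1$, and $K_t=t^{-d}K(\cdot/t)$ for $0<t\le1$. By Plancherel's identity,
\[
\int|W*K_t|^2\le C\int|\xi|^2\varepsilon(\xi/|\xi|)^2|\widetilde K(t\xi)|^2d\xi=C\bar\varepsilon^2t^{-d-2}.
\]
Together with (\ref{trans}), (\ref{low}) and Cauchy--Schwarz on $B_L$, this yields
\[
c_1s/16\le Ct+C\bar\varepsilon\,t^{-1-d/2}.
\]
Taking $t$ to be a small constant multiple of $s$, we obtain $\bar\varepsilon\ge cs^{2+d/2}$. This is a constant multiple of $N^{-1/2-5/(2d-2)}$. \qed

\subsection{Proof of Theorem \ref{fore}}\label{pfore}

The upper bound shortens the argument of Aza\"{\i}s et al.\ (2011). The function $F(t)=\esp\phi(f(t,\epsilon))$ is Lipschitz with constant $[\phi]_{Lip}[f]_{Lip}$. We have $\esp[\phi(Y)|T]=F(T)$ and $\esp[\phi(Y)|\hat U^m]=\esp[F(T)|\hat U^m]$. Let $k=\beta'\beta_N$, so that $|k|\le|\beta|$ and $|\beta-k\beta_N|=|\beta|\sin(\beta_N,\beta)$. Since $F(k\hat U^m)$ is a function of $\hat U^m$ and conditioning contracts $\mathbf L^p$,
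\begin{align*}
\mathcal F_{N,m}&\le2\|F(T)-F(k\hat U^m)\|_p+[\phi]_{Lip}\|Y-\hat Y^m\|_p\\
&\le2[\phi]_{Lip}[f]_{Lip}|\beta|\big(\|X\|_p\sin(\beta_N,\beta)+\|U-\hat U^m\|_p\big)+[\phi]_{Lip}\|Y-\hat Y^m\|_p .
\end{align*}
As $\|U\|_{p+\delta}\le\|X\|_{p+\delta}$, Theorem~\ref{known}(i) bounds both quantization errors by $C/m$.

In the Gaussian linear case $F(T)=T+\esp\epsilon$. Given $U$, the variable $T$ is Gaussian with standard deviation $\min_{t}|\Sigma^{1/2}(\beta-t\beta_N)|\ge c\sin(\beta_N,\beta)$. The predictor is a function of $U$, so $\mathcal F_{N,m}\ge c\sin(\beta_N,\beta)$. The predictor also takes at most $m$ values, and the density of $T$ is less than $1/2$. So it differs from $F(T)$ by more than $1/(2m)$ with probability at least $1/2$, and $\mathcal F_{N,m}\ge1/(4m)$. \qed

\end{document}
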